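# Exact Schedule Conditions for Optimal Consensus in Asynchronous Distributed Subgradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous subgradient projection algorithm of Lou, Yu and Wang, each agent chooses its update times privately and uses the stepsize $1/r$ at its $r$-th update. They proved convergence to a common minimizer when the update counts are periodic, so that the empirical update frequencies converge at rate $1/k$. We determine exactly which rates are sufficient. On any network with at least two agents, a frequency error of order $\rho(k)$ guarantees convergence for all convex objectives if and only if
$$\sum_{k\ge2}\frac{(\rho(k)\log k)^q}{k\log k}<\infty\qquad\text{for every }q>1 .$$
In particular, the rate $1/(\log k\,(\log\log k)^b)$ suffices exactly when $b\ge1$. We also characterize the regular stepsize sequences for which the frequencies need not converge at all.

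**Keywords:** Distributed optimization, asynchronous optimization, subgradient algorithm, local clocks.

## 1 Introduction

Many problems in learning and control ask a network to minimize a sum $\sum_{i=1}^nf_i$ of convex functions, each known to one agent. Nedić and Ozdaglar [2] combined local averaging with subgradient steps for this purpose. Nedić et al. [3] added projections and proved convergence to a common minimizer. In both works all agents use the same stepsize at the same time.

Lou, Yu and Wang [1] showed that this synchrony can expose the agents' subgradients. They proposed that each agent keep its update times secret and use the stepsize $1/r$ at its own $r$-th update. Their main theorem gives convergence when each agent makes a fixed number of updates in every period of a common length. Since the schedule is the secret, it is natural to ask how irregular it may be.

Related convergence results also limit this irregularity. Nedić [4] used the same stepsize with independent random activations, for which the empirical frequencies converge at a polynomial rate. Zhang and You [7] allowed uneven update rates, but their agents exchange counters to equalize the accumulated stepsizes. Wang and Nedić [8] treated smooth objectives with private stepsizes whose differences are summable.

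In asynchronous stochastic approximation, Borkar [5] gave balance conditions on local clocks that yield convergence to a set. Yu, Wan and Sutton [6] obtained convergence to a single point for Lipschitz mean fields. They require either stepsizes of order $1/r$ with a polynomially small frequency error, or stepsizes of order $1/(r\log r)$. Their model includes noise and non-gradient fields, but not nonsmooth objectives.

In this paper we replace the periodicity assumption of [1] by a necessary and sufficient condition on the frequency error (Theorem 4.2). The permitted error is far larger than any negative power of $k$. It even goes beyond the condition $\sum_k\rho(k)/k<\infty$, which makes the errors in the usual distance estimate summable. We also find the exact stepsize condition under which every schedule with positive lower frequencies converges (Theorem 4.3). For stepsizes $1/(r\log^br)$ with $0\le b\le1$, it reads $b>1/2$.

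One of our tools is closely related to the work of Beretta et al. [9]. For the centralized subgradient method in a fixed dimension, they bounded the increase of the objective by examining last visits to its level sets. Lemma 3.2 adapts that idea to asynchronous networks. The new ingredients here are a comparison of two distant stages of the same run, which gives sufficiency, and a construction in which one irregular clock steers many coordinates, which gives necessity.

Section 2 describes the algorithm and the problems. Section 3 shows when the estimates approach the optimal set and how they can drift along it forever. Section 4 proves the exact conditions, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 An Asynchronous Algorithm with Local Counters

There are $n\ge2$ agents, and agent $i$ holds a convex function $f_i:\mathbb R^m\to\mathbb R$. Let $X\subset\mathbb R^m$ be nonempty, compact and convex, and put
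$$f=\sum_{i=1}^nf_i,\qquad f^*=\min_Xf,\qquad X^*=\arg\min_Xf .$$
We write $|\cdot|$ for the Euclidean norm, $'$ for the transpose and $P_X$ for the projection onto $X$.

A *schedule* assigns to each agent an infinite increasing sequence of update times $\kappa_i(1)<\kappa_i(2)<\cdots$. Given stepsizes $\gamma_r>0$, the algorithm is
$$x_i(k+1)=P_X\Big(\sum_{j=1}^na_{ij}(k)x_j(k)-\alpha_i(k)d_i(k)\Big),\qquad d_i(k)\in\partial f_i(x_i(k)),\tag{1}$$
where $\alpha_i(k)=\gamma_r$ if $k=\kappa_i(r)$, and $\alpha_i(k)=0$ otherwise. The following two assumptions hold throughout.

**Assumption 1:** The matrices $A(k)=(a_{ij}(k))$ are doubly stochastic. For some $C>0$ and $\beta\in(0,1)$,
$$\big|[A(k)\cdots A(l)]_{ij}-1/n\big|\le C\beta^{k-l}\qquad\text{for all }k\ge l\text{ and all }i,j.$$

**Assumption 2:** $\sum_r\gamma_r=\infty$. For large $r$, the sequence $r\gamma_r$ is nonincreasing and $r^2\gamma_r$ is nondecreasing.

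**Remark 2.1.** In [1], $\gamma_r=1/r$ and the matrix is constant, doubly stochastic and irreducible. Assumption 1 then amounts to aperiodicity, which is needed even for constant objectives. It also covers uniformly jointly strongly connected graphs with self-loops and positive weights bounded below [2]. In [1], $X$ contains all unconstrained minimizers of $f$. Our counterexamples respect this requirement, and our convergence results do not need it.

The network achieves an *optimal consensus* if all $x_i(k)$ converge to the same point of $X^*$. The result to be improved is the following.

**Theorem 2.1** ([1, Theorem 4.1]). *In the setting of [1], suppose there is an integer $T$ such that each agent makes a positive number of updates in $[sT,(s+1)T)$ that does not depend on $s$. Then the network achieves an optimal consensus.*

Let $N_i(k)$ be the number of updates of agent $i$ before time $k$. Put $\Gamma(r)=\gamma_1+\dots+\gamma_r$, with $\Gamma(0)=0$ and linear interpolation between integers. The *clock* of agent $i$ and the mean clock are
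$$H_i(k)=\sum_{l<k}\alpha_i(l)=\Gamma(N_i(k)),\qquad t(k)=\frac1n\sum_iH_i(k).$$
Both tend to infinity. We also write
$$\bar\alpha(k)=t(k+1)-t(k),\qquad \bar x(k)=\frac1n\sum_ix_i(k),\qquad h(k)=\max_i\big(\alpha_i(k)+|x_i(k)-\bar x(k)|\big).$$

Let $L\ge1$ bound all subgradients of the $f_i$ at points of $X$. We only use times $k\ge1$, when all estimates lie in $X$. The positive constants $C,c$, and those implied by $O(\cdot)$, may change from line to line. They do not depend on time indices or on the parameter $\delta$ used later.

**Lemma 2.1.** *There are vectors $\nu_i(k)$ in the normal cone of $X$ at $x_i(k+1)$, with $|\nu_i(k)|\le L$ and $|d_i(k)+\nu_i(k)|\le L$, such that*
$$\bar x(k+1)=\bar x(k)-\frac1n\sum_i\alpha_i(k)\big(d_i(k)+\nu_i(k)\big).\tag{2}$$
*Moreover $h(k)\to0$. If all $H_i(k)-t(k)$ are bounded, then $h(k)\le C\exp(-ct(k))$.*

*Proof.* The point $v=\sum_ja_{ij}(k)x_j(k)$ lies in $X$. Define $\alpha_i\nu_i=v-\alpha_id_i-x_i(k+1)$, with $\nu_i=0$ when $\alpha_i=0$. This is a normal vector, and both its length and $|x_i(k+1)-v|$ are at most $\alpha_iL$. Averaging over $i$ gives (2).

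Unrolling the recursion and using Assumption 1 gives
$$|x_i(k)-\bar x(k)|\le C\beta^k+C\sum_{l<k}\beta^{k-l}\bar\alpha(l).$$
Since $\bar\alpha(l)\to0$, we get $h(k)\to0$.

As $\gamma_r=O(1/r)$, we have $\alpha_i(k)\le C/(N_i(k)+1)\le C\exp(-cH_i(k))$. If the clock differences are bounded, it follows that
$$\bar\alpha(l)\le C\exp\big(-ct(k)+c\gamma^*(k-l)\big)\qquad(l\le k),$$
where $\gamma^*=\max_r\gamma_r$. Decreasing $c$ until $\beta\exp(c\gamma^*)<1$ proves the last claim. $\square$

### 2.2 Problem Formulation

Fix the network and the stepsizes.

**Definition 2.1.** A schedule is *admissible* if (1) achieves an optimal consensus for every dimension $m$, every $X$, all convex $f_i$, all initial estimates and all choices of subgradients.

We study two problems.

(i) For $\gamma_r=1/r$, how fast must the frequencies $N_i(k)/k$ converge to guarantee admissibility?

(ii) For which stepsizes is every schedule with $\liminf_kN_i(k)/k>0$ for all $i$ admissible?

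Both answers depend on one quantity. For a positive nonincreasing function $\varepsilon$ on $[0,\infty)$, put
$$S_q(\varepsilon)=\sum_{j\ge1}\big(2^j\varepsilon(2^j)\big)^q .$$
By monotonicity, $S_q(\varepsilon)$ is finite if and only if $\int_1^\infty t^{q-1}\varepsilon(t)^q\,dt$ is finite.

## 3 Behavior near the Optimal Set

We first characterize the schedules that bring the estimates to $X^*$. We then show that such schedules need not be admissible.

### 3.1 Convergence to the Optimal Set

The local imbalance of the clocks is
$$\omega(k)=\max_i\,\sup\big\{|H_i(l)-H_i(k)-t(l)+t(k)|:\ l\ge k,\ t(l)\le t(k)+1\big\}.$$

**Lemma 3.1.** *Let $0<\eta\le1/2$, and suppose $h(k),\omega(k)\le\eta$ for all $k\ge k_0$. Then for $u\in X$ and $l\ge k\ge k_0$,*
$$|\bar x(l)-u|^2\le|\bar x(k)-u|^2+C_0\eta|\bar x(k)-u|-\frac2n\sum_{r=k}^{l-1}\bar\alpha(r)\big(f(\bar x(r))-f(u)-C_0\eta\big),\tag{3}$$
*where $C_0$ depends only on $n$, $L$ and the diameter of $X$.*

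*Proof.* Both $x_i(r)$ and $x_i(r+1)$ are within $C\eta$ of $\bar x(r)$. Put $\psi_i(r)=f_i(\bar x(r))-f_i(u)$. The subgradient and normal cone inequalities give $(d_i(r)+\nu_i(r))'(\bar x(r)-u)\ge\psi_i(r)-C\eta$. By (2),
$$|\bar x(r+1)-u|^2\le|\bar x(r)-u|^2-\frac2n\sum_i\alpha_i(r)\psi_i(r)+C\eta\bar\alpha(r).$$

It remains to replace $\alpha_i$ by $\bar\alpha$. We have $|\psi_i(r+1)-\psi_i(r)|\le L^2\bar\alpha(r)$. If $t(l)\le t(k)+1$, summation by parts therefore gives
$$\Big|\sum_{r=k}^{l-1}(\alpha_i(r)-\bar\alpha(r))\psi_i(r)\Big|\le\eta L|\bar x(k)-u|+\eta L^2\big(t(l)-t(k)\big).$$
Cut a longer interval into pieces of $t$-length at most $1$, all but the last of length at least $1/2$. For every piece after the first, the first term on the right is at most $C\eta$ times the length of the preceding piece. Summing gives (3). $\square$

The next lemma uses last visits to level sets as in [9], with a covering argument that tolerates the extra term in (3).

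**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, $f(\bar x(l))\le f(\bar x(k))+C_1\eta$ for all $l\ge k\ge k_0$, where $C_1$ depends only on $m,n,L,C_0$.*

*Proof.* Cover the unit sphere by $K$ sets of diameter at most $1/10$. Put $M=2K+2$ and $B=nL^2+10nLC_0$. Suppose that $f(\bar x(l))>f(\bar x(k))+MB\eta$.

For $a=1,\dots,M$, let $r_a$ be the last time in $[k,l]$ at which $f(\bar x(r_a))\le f(\bar x(k))+aB\eta$, and put $u_a=\bar x(r_a)$. One step changes $f(\bar x)$ by at most $nL^2\eta$. Hence
$$f(\bar x(r))-f(u_a)\ge10nLC_0\eta\qquad(a<b,\ r_b\le r\le l).$$
The Lipschitz property of $f$ and (3) now give
$$|u_b-u_a|\ge10C_0\eta\quad(a<b),\qquad |u_c-u_a|\le|u_b-u_a|+C_0\eta\quad(a<b<c).\tag{4}$$

Place the origin at $u_M$. Suppose that $a<b<M$ and that the directions of $u_a$ and $u_b$ lie in one covering set. Then
$$|u_b-u_a|+C_0\eta\le\big||u_b|-|u_a|\big|+\tfrac15\min\{|u_a|,|u_b|\}.\tag{5}$$
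By (4) with $c=M$, the left side is at least $|u_a|$. This forces $|u_b|\ge\frac95|u_a|$.

Some covering set contains the directions of three points $u_a,u_b,u_c$ with $a<b<c<M$. For these points $|u_c|\ge\frac95|u_b|$. But (4) and (5) give $|u_c|\le|u_a|+|u_c-u_a|\le\frac65|u_b|$, a contradiction. Thus $C_1=MB$ works. $\square$

**Theorem 3.1.** *Fix a schedule. Then $\operatorname{dist}(x_i(k),X^*)\to0$ for every agent, every problem and every run of (1) if and only if $\omega(k)\to0$.*

*Proof.* Suppose $\omega(k)\to0$. Given $\eta\in(0,1/2]$, choose $k_0$ as in Lemma 3.1. Since $t(k)\to\infty$, (3) with $u\in X^*$ shows that $f(\bar x(k))\le f^*+2C_0\eta$ for some $k\ge k_0$. By Lemma 3.2, $\limsup_lf(\bar x(l))\le f^*+(2C_0+C_1)\eta$. Letting $\eta\to0$ and using $h(k)\to0$ proves sufficiency.

Conversely, fix $i$. Take $X=[-1,1]$ and $f_j(x)=x^2/2+g_jx$, where $g_i=n-1$ and $g_j=-1$ for $j\ne i$. Then $X^*=\{0\}$. If all estimates tend to $0$, the projections are eventually inactive, and (2) gives
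$$H_i(l)-H_i(k)-t(l)+t(k)=\bar x(k)-\bar x(l)-\frac1n\sum_{r=k}^{l-1}\sum_j\alpha_j(r)x_j(r).$$
The right side tends to zero uniformly over $l\ge k$ with $t(l)\le t(k)+1$. $\square$

**Remark 3.1.** The condition $\omega(k)\to0$ is a balance condition of the kind introduced by Borkar [5]. For $\gamma_r=1/r$ it holds whenever the frequencies have positive limits, at any speed. This gives an optimal consensus when the minimizer is unique.

### 3.2 Drift along the Optimal Set

When $X^*$ is a segment, small oscillations of one clock can push the estimates back and forth along it.

**Theorem 3.2.** *Let $\varepsilon$ be positive and nonincreasing, with $\varepsilon(\Gamma(r))=O(r\gamma_r)$. Suppose $S_q(\varepsilon)=\infty$ for some $q>1$. Then there are a dimension $m$, convex Lipschitz functions $f_i$ whose sum has all its minimizers in $X=[-1,1]^m$, and a schedule such that:*

*(a) every agent updates at least once in any three consecutive iterations;*

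*(b) $H_i(k)=\Gamma(k/2)+O\big(\varepsilon(\Gamma(k))+1/k\big)$ for all $i$;*

*(c) no sequence $x_i(k)$ converges, whatever the initial estimates and the subgradients.*

*If $t\varepsilon(t)$ is unbounded, one can take $m=3$.*

*Proof.* Call the clock interval $[2^j,2^{j+1}]$ *stage $j$*. Put
$$\eta_j=c_0\min\{\varepsilon(2^{j+2}),2^{-j/2}\},\qquad e_j=2^j\eta_j,$$
where $c_0\le1$ is a small constant, specified in Step 3, that depends only on $\varepsilon$ and the stepsizes. Then $\sum_je_j^q=\infty$.

**Step 1: Groups of stages.** We choose a dimension $d$, finite sets of stages $J_1,J_2,\dots$, numbers $\delta_l\in(0,1]$ and unit vectors $u_j\in\mathbb R^d$ such that:

- (G1) $\delta_l\ge1/j$ and $e_j\ge1/j$ for $j\in J_l$, and $\delta_l^3\sum_{j\in J_l}e_j\ge1$;
- (G2) the coordinates of each $u_j$ are nonnegative and nondecreasing, and $u_i'u_j\le1-\delta_l$ for distinct $i,j\in J_l$;
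- (G3) $\min J_{l+1}\ge4\max J_l$ and $\delta_{l+1}\le2^{-\max J_l}$.

Fix $q_0\in(1,q)$ and $d\ge2$ with $6/(d-1)<1-1/q_0$. For infinitely many $M$, at least $2M$ indices satisfy $e_j\ge M^{-1/q_0}$. Otherwise the decreasing rearrangement of $(e_j)$ would be $O(j^{-1/q_0})$, and $\sum_j e_j^q$ would converge. Keep $M$ of these indices that are at least $M$.

The unit vectors with nonnegative nondecreasing coordinates have positive surface measure. By a volume bound, they include $M$ vectors whose pairwise inner products are at most $1-\delta$, where $\delta=cM^{-2/(d-1)}$. For large $M$ this gives a group satisfying (G1) and (G2). Letting $M$ grow fast enough gives (G3), with $\min J_1$ as large as we wish.

If $t\varepsilon(t)$ is unbounded, so is $(e_j)$. We may then take $d=1$, singletons $J_l=\{j\}$ along which $e_j\to\infty$ fast enough, and $\delta_l=\max\{e_j^{-1/3},1/j\}$.

**Step 2: The objectives.** Let $m=d+2$. Write points as $(s,z)$, where $z=(\xi,\zeta)\in\mathbb R\times\mathbb R^d$, and let $\mathbf e=(1,0)\in\mathbb R\times\mathbb R^d$. With the convention $\zeta_0=0$, define
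$$\sigma(z)=K\sum_{a=0}^d\Big(|\xi-\zeta_a|+\frac{2a-d}{d+1}(\xi-\zeta_a)\Big).$$
The summands are the quantile losses of [10]. They will tie $\zeta$ to the levels visited by $\xi$.

For a large constant $K=K(d)$, the following holds. If $0=w_0\le w_1\le\dots\le w_d$ and $y^*=(0,w_1,\dots,w_d)$, then for all $y\in\mathbb R^{d+1}$,
$$\frac1{d+1}\sum_{b=0}^d\big(\sigma(y+w_b\mathbf e)-\sigma(y^*+w_b\mathbf e)\big)\ge6|y-y^*|.\tag{6}$$
Indeed, write $y-y^*=(\xi,\zeta)$ and $r_a=\xi-\zeta_a$. The difference $|w_b-w_a+r_a|-|w_b-w_a|$ is at least $r_a$ for $b>a$, at least $-r_a$ for $b<a$, and equals $|r_a|$ for $b=a$. The linear terms cancel, so the left side of (6) is at least $K\sum_a|r_a|/(d+1)$. Since $\sum_a|r_a|$ is a norm of $y-y^*$, (6) follows.

Taking all $w_b=0$ gives $\sigma(z)\ge6|z|$. Let $\Lambda\ge6$ be a Lipschitz constant of $\sigma$. Put $\theta_l=\delta_l^2\min_{j\in J_l}\eta_j$ and
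$$\psi_l(s,\zeta)=\max\Big\{|\zeta|,\ \max_{j\in J_l}\Big[(1+\delta_l)u_j'\zeta-\frac{\delta_l\eta_j}6\big(2+(-1)^ls\big)\Big]\Big\},$$
$$\varphi(s,z)=(|s|-1)_++\sum_{l\ge1}\delta_l^2\big(\sigma(z)+\psi_l(s,\zeta)-\theta_l\big)_+ .\tag{7}$$
The function $\varphi$ is convex, Lipschitz and nonnegative. Since $\theta_l\to0$, it vanishes exactly on $[-1,1]\times\{0\}$. Set $f_1=-n\xi$, $f_2=n(\xi+\varphi)$, and $f_i=0$ for $i>2$. Then $f=n\varphi$.

**Step 3: The schedule.** We define a continuous function $W\ge0$ of the clock value $\tau$. For $j\in\bigcup_lJ_l$, put $w_0=0$ and $(w_1,\dots,w_d)=\eta_ju_j$.

In one period, of length $\Pi_j=8\Lambda\eta_j$, the function $W$ rests for equal times at $w_0,\dots,w_d$. It moves between these levels, and finally back to $0$, with slope $\pm1/4$. The moves take at most a fraction $1/\Lambda$ of the period. Starting at $2^j$, fill stage $j$ with as many full periods as fit. Put $W=0$ elsewhere.

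Define $G(r)=\Gamma^{-1}\big(\Gamma(r)+W(\Gamma(r))\big)$ and
$$N_1(k)=\lfloor G(k/2)\rfloor,\qquad N_i(k)=\lfloor k/2\rfloor\quad(i\ge2).$$
Suppose $\Gamma(r)$ lies in a selected stage $j$. Since $j$ is large, $\Gamma(2r)\le2^{j+2}$, and hence
$$W(\Gamma(r))\le c_0\,\varepsilon(\Gamma(2r))\le Cc_0\,r\gamma_{\lceil r\rceil}.\tag{8}$$
Assumption 2 gives $0.8\le\gamma_{\lceil v\rceil}/\gamma_{\lceil r\rceil}\le1$ for $r\le v\le1.1r$. So (8) implies $r\le G(r)\le1.1r$ when $c_0$ is small.

The slope of the piecewise linear function $G$ is $(1+\dot W)\gamma_{\lceil r\rceil}/\gamma_{\lceil G(r)\rceil}$, which therefore lies in $[3/4,25/16]$. Thus $N_1$ has increments in $\{0,1\}$, and (a) holds. Property (b) follows from (8).

Put $\tau_k=H_2(k)$. Then $H_1(k)-H_2(k)=W(\tau_k)+O(1/k)\to0$. By Theorem 3.1, the $z$-coordinates of all estimates tend to $0$. So the projection eventually acts only on $s$.

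Write $x_2(k)=(s(k),z(k))$ and $\bar x(k)=(\bar s(k),\bar z(k))$, and put $y(k)=\bar z(k)-(H_1(k)-H_2(k))\mathbf e$. For large $k$, Lemma 2.1 gives
$$y(k+1)=y(k)-\alpha_2(k)p(k),\qquad z(k)=y(k)+W(\tau_k)\mathbf e+O(\exp(-c\tau_k)),\tag{9}$$
where $p(k)$ is the $z$-part of a subgradient of $\varphi$ at $x_2(k)$. Also $\alpha_2(k)=O(\exp(-c\tau_k))$.

**Step 4: Isolating one group.** Fix a large $l$, and write $\delta=\delta_l$, $j_0=\min J_l$ and $j_1=\max J_l$. Convexity gives $p(k)'z(k)\ge\varphi(s(k),z(k))\ge\delta^2(|z(k)|-\theta_l)$. For $\tau_k\ge2^{j_0-1}$, (9) therefore yields
$$|y(k+1)|^2\le|y(k)|^2-2\alpha_2(k)\big(\delta^2|y(k)|-C2^{-j_0/2}\big).$$
Whenever $|y(k)|\ge2C\delta^{-2}2^{-j_0/2}$, the norm decreases by at least $\delta^2\alpha_2(k)/2$. Since $y$ is bounded and $\delta^{-2}\le j_0^2$, we obtain $|z(k)|\le Cj_0^22^{-j_0/2}$ for all $\tau_k\ge2^{j_0}$.

By (G1), all earlier thresholds $\theta_1,\dots,\theta_{l-1}$ are at least $j^{-3}2^{-j}$ with $j=\max J_{l-1}\le j_0/4$. So, from stage $j_0$ on, the first $l-1$ terms of the series (7) vanish in a neighborhood of $x_2(k)$. By (G3), the terms after the $l$-th have total Lipschitz constant $O(4^{-j_1})=o(\delta^2)$. In particular $|p(k)|\le C\delta^2$.

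**Step 5: One stage.** Let $j\in J_l$ and $y^*=(0,\eta_ju_j)$. Put
$$D(\tau,y)=\sigma(y+W(\tau)\mathbf e)-\sigma(y^*+W(\tau)\mathbf e).$$
By (6), the mean of $D(\cdot,y)$ over one period is at least $\big(6(1-1/\Lambda)-1\big)|y-y^*|\ge4|y-y^*|$.

Apply the subgradient inequality between $x_2(k)$ and $(s(k),y^*+W(\tau_k)\mathbf e)$. The first $l-1$ terms of (7) vanish at both points. The function $\psi_l$ is $2$-Lipschitz in $\zeta$, and $\theta_l\le\delta^2\eta_j$. By (G1), the errors $\exp(-c2^j)$ are smaller than any fixed power of $\delta\eta_j$. Hence
$$|y(k+1)-y^*|^2\le|y(k)-y^*|^2-2\delta^2\alpha_2(k)\big(D(\tau_k,y(k))-3|y(k)-y^*|-C\delta^2\eta_j\big).$$

During one period, $y$ moves by $O(\delta^2\eta_j)$. Sum the last inequality over a period, freezing $y$ at its initial value. The resulting Riemann sum differs from its integral by $O(\exp(-c2^j))$. If $r$ and $r_+$ are the values of $|y-y^*|$ at the starts of consecutive periods, we get
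$$r_+^2\le r^2-2\delta^2\Pi_j\,(r-C\delta^2\eta_j).$$
Thus $r_+\le r-\delta^2\Pi_j/2$ whenever $r\ge2C\delta^2\eta_j$. After clock time $O(\delta^{-2})=O(j^2)$, we have $|y-y^*|=O(\delta^2\eta_j)$ until the last full period ends.

So, for a clock time of at least $2^{j-1}$, agent 2 has $\zeta=\eta_ju_j+O(\delta^2\eta_j)$. At $\zeta=\eta_ju_j$, the piece of $\psi_l$ with index $j$ is at least $\eta_j+\delta\eta_j/2$. By (G2), every other piece is at most $\eta_j$. Hence piece $j$ is the only active piece during this time, and $\sigma+\psi_l>\theta_l$.

The $l$-th term of (7) then has $s$-derivative $-(-1)^l\delta^3\eta_j/6$. It moves $\bar s$ by at least $\delta^3e_j/12$ in the direction $(-1)^l$. At no time does it move $\bar s$ in the opposite direction.

**Step 6: Nonconvergence.** Suppose one estimate converges. By Lemma 2.1, all $s$-coordinates converge to a common limit $s_\infty$. Choose arbitrarily large $l$ with $(-1)^ls_\infty\le0$.

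At late times no agent has $s=(-1)^l$. Thus the projection and the term $(|s|-1)_+$ can only move $\bar s$ in the direction $(-1)^l$. Between the clock values $2^{j_0}$ and $2^{j_1+1}$, the earlier terms of (7) contribute nothing, and the later terms contribute $O(2^{-j_1})$. By Step 5 and (G1), $(-1)^l\bar s$ increases by at least $1/12-o(1)$ on this interval. This contradicts convergence. $\square$

## 4 Exact Conditions for Optimal Consensus

We now prove the converse of Theorem 3.2 and then solve problems (i) and (ii).

### 4.1 A Sufficient Condition on the Clocks

In this subsection we suppose that there are constants $c_i$ and a positive nonincreasing function $\varepsilon$ such that
$$H_i(k)=t(k)+c_i+O\big(\varepsilon(t(k))\big),\qquad S_q(\varepsilon)<\infty\ \text{ for some }q\in\Big(1,\,1+\frac1{10m^3}\Big).\tag{10}$$
Put
$$k_j=\min\{k:t(k)\ge2^j\},\qquad\varepsilon_j=\varepsilon(2^j)+4^{-j},\qquad e_j=2^j\varepsilon_j .$$
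Stage $j$ now means the interval $[k_j,k_{j+1})$. We have $\sum_je_j^q<\infty$ and $\sum_j\varepsilon_j<\infty$. We only consider large $j$, so $e_j\le1$. By Lemma 2.1, Lemmas 3.1 and 3.2 apply from time $k_j$ with $\eta=C_2\varepsilon_j$, for a constant $C_2$.

By (3), the squared distance to a minimizer grows by $O(e_j)$ in stage $j$. These bounds need not be summable. We will show that the growth is much smaller whenever a stage resembles a much later one, and that most stages have such a partner.

Fix a point of $X^*$ and place the origin there. By optimality, there are $\hat g_i\in\partial f_i(0)$ with $(\sum_i\hat g_i)'x\ge0$ on $X$. Put
$$g_i=\hat g_i-\frac1n\sum_j\hat g_j,\qquad F_i(x)=f_i(x)-f_i(0)-g_i'x,\qquad F_0=0,\qquad F=f-f^*.$$
Then $\sum_ig_i=0$ and $\sum_iF_i=F$, and $0\le F_i\le F$ on $X$. Define the corrected average
$$y(k)=\bar x(k)+\frac1n\sum_ig_i\big(H_i(k)-t(k)-c_i\big).$$
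It satisfies $|y(k)-\bar x(k)|\le C\varepsilon_j$ for $k\ge k_j$, and by (2),
$$y(k+1)=y(k)-\frac1n\sum_i\alpha_i(k)\big(d_i(k)-g_i+\nu_i(k)\big).\tag{11}$$

Let $s_j$ be the first time in stage $j$ at which $F(\bar x)\le C_0C_2\varepsilon_j$, with $s_j=k_{j+1}$ if there is none. Put
$$R_j=\tfrac12\big(|y(k_{j+1})|^2-|y(s_j)|^2\big).$$
Applying (3) on $[k_j,s_j]$ gives
$$|\bar x(k_{j+1})|^2\le|\bar x(k_j)|^2+2R_j+C\varepsilon_j.\tag{12}$$
Call stage $j$ *rising* if $R_j>0$. In that case $s_j<k_{j+1}$, and Lemma 3.2 gives
$$F(\bar x(k))\le C\varepsilon_j\qquad(k\ge s_j).\tag{13}$$

The first lemma replaces a rising stage by a bounded number of points.

**Lemma 4.1.** *Let $N=m^2+m+1$. Every rising stage $j$ satisfies $R_j\le Ce_j$. Moreover, it has weights $w_a\ge0$, labels $i_a\in\{0,\dots,n\}$ and vectors $x_a\in X$ and $y_a,p_a\in\mathbb R^m$, for $a=1,\dots,N$, with the following properties.*

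*(a) $\sum_aw_a\le C$, $\ |p_a|\le C$, $\ |x_a-y_a|\le C\varepsilon_j$ and $F(x_a)\le C\varepsilon_j$.*

*(b) $|\sum_aw_ap_a|\le C2^{-j}$ and $\sum_aw_ap_a'y_a=-2^{-j}R_j$. For every $b\in\mathbb R^m$,*
$$\sum_aw_a(b'p_a)(b'y_a)\ge-2^{-j-1}\big(b'y(k_{j+1})\big)^2 .$$

*(c) The numbers $\chi_a=p_a'x_a-F_{i_a}(x_a)$ are nonnegative and satisfy $\sum_aw_a\chi_a\le C\varepsilon_j$. For all $u\in X$, $\ p_a'u\le F_{i_a}(u)+\chi_a$.*

*Proof.* For each $k\in[s_j,k_{j+1})$ and each agent $i$, form two items. Both have weight $w=2^{-j}\alpha_i(k)/n$ and $y=(y(k)+y(k+1))/2$. Their remaining data (label, $x$, $p$) are
$$\big(i,\ x_i(k),\ d_i(k)-g_i\big)\qquad\text{and}\qquad\big(0,\ x_i(k+1),\ \nu_i(k)\big).$$
The total weight is $2^{1-j}(t(k_{j+1})-t(s_j))\le C$. Together with (13), this shows that the items satisfy (a).

By (11), the following sums telescope:
$$\sum wp=2^{-j}\big(y(s_j)-y(k_{j+1})\big),$$
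$$\sum w(b'p)(b'y)=2^{-j-1}\big((b'y(s_j))^2-(b'y(k_{j+1}))^2\big).$$
Summing the second identity over an orthonormal basis gives $\sum wp'y=-2^{-j}R_j$. So the items satisfy (b).

The vector $\sum w\,(1,p,py')$ lies in $\mathbb R^N$. By Carathéodory's theorem for cones, it is unchanged if we keep $N$ suitable items with new nonnegative weights, allowing repetitions and zero weights. This preserves (a) and (b).

Every item satisfies $F_{i_a}(u)\ge F_{i_a}(x_a)+p_a'(u-x_a)$ on $X$. This is the last assertion of (c), and taking $u=0$ gives $\chi_a\ge0$. Finally,
$$0\le\sum_aw_a\chi_a\le\sum_aw_ap_a'x_a\le-2^{-j}R_j+C\varepsilon_j,$$
which proves the two remaining bounds. $\square$

Fix such data for every rising stage. Let $P$ and $Y$ be the $m\times N$ matrices with columns $w_ap_a$ and $y_a$. Fix a singular value decomposition
$$P=\sum_{r=1}^m\lambda_ru_rv_r',\qquad\lambda_1\ge\dots\ge\lambda_m\ge0,$$
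and put $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$. The *$\delta$-rank* of stage $j$ is the number of $r$ with $\lambda_r\ge2^{-j}/\delta$.

Two rising stages are *$\delta$-similar* if they have the same labels $(i_1,\dots,i_N)$, the same $\delta$-rank, and corresponding entries of $(w,P,U,V)$ that differ by at most $\delta$.

**Lemma 4.2.** *Let $\delta>0$ be smaller than a constant depending only on $m$. If the rising stages $j<\tilde\jmath$ are $\delta$-similar and $2^{-\tilde\jmath}\le\delta^2\varepsilon_j$, then $R_j\le C\delta e_j$.*

*Proof.* A tilde marks the data of stage $\tilde\jmath$. Note that $\varepsilon_{\tilde\jmath}\le2^{-\tilde\jmath}\le\delta^2\varepsilon_j$. We bound $\operatorname{tr}(\tilde P'Y)$ from both sides.

*Upper bound.* Since the labels agree, Lemma 4.1(a) and (c) give
$$\sum_a\tilde w_a\tilde p_a'x_a\le\sum_a\tilde w_aF_{i_a}(x_a)+C\varepsilon_{\tilde\jmath}\le\sum_aw_aF_{i_a}(x_a)+C\delta\varepsilon_j\le\sum_aw_ap_a'x_a+C\delta\varepsilon_j .$$
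Also $\sum_a(\tilde w_a\tilde p_a-w_ap_a)'(y_a-x_a)=O(\delta\varepsilon_j)$. By Lemma 4.1(b),
$$\operatorname{tr}(\tilde P'Y)\le-2^{-j}R_j+C\delta\varepsilon_j.\tag{14}$$

*Size of the later vectors.* Let $u\in X$ satisfy $F(u)\le C\varepsilon_j$. By Lemma 4.1(c), each of the $N$ numbers $\tilde w_a\tilde p_a'u$ is at most $C\varepsilon_j$. By Lemma 4.1(b), their sum is $O(2^{-\tilde\jmath})$. So each of them is $O(\varepsilon_j)$ in absolute value.

The points $y_1,\dots,y_N$ and $\hat y=y(k_{j+1})$ lie within $C\varepsilon_j$ of such points $u$. Hence $|\tilde P'y|\le C\varepsilon_j$ at each of them, and so
$$\tilde\lambda_r|\tilde u_r'y|\le C\varepsilon_j\qquad\text{for all }r\text{ and all }y\in\{y_1,\dots,y_N,\hat y\}.\tag{15}$$

*A basis adapted to both stages.* The matrix $U'\tilde U$ is $I+O(\delta)$. Gaussian elimination factors it as $T_1T_2$, where $T_1$ is unit lower triangular, $T_2$ is upper triangular, and both are $I+O(\delta)$. The columns $b_r$ of $UT_1=\tilde UT_2^{-1}$ therefore satisfy
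$$b_r=u_r+\sum_{s>r}O(\delta)\,u_s=\tilde u_r+\sum_{s\le r}O(\delta)\,\tilde u_s .$$
Because the singular values are ordered, the first expression gives
$$P'b_r=\lambda_r\big(v_r+O(\delta)\big)=\lambda_r\big(\tilde v_r+O(\delta)\big).\tag{16}$$
For the same reason, the second expression and (15) give
$$\tilde\lambda_rb_r'y=\tilde\lambda_r\tilde u_r'y+O(\delta\varepsilon_j)=O(\varepsilon_j)\qquad\text{for }y\in\{y_1,\dots,y_N,\hat y\}.\tag{17}$$

*Lower bound.* We have $\operatorname{tr}(\tilde P'Y)=\sum_r\tilde\lambda_r\tilde u_r'Y\tilde v_r$. If $r$ exceeds the common $\delta$-rank, then $\tilde\lambda_r<2^{-\tilde\jmath}/\delta\le\delta\varepsilon_j$, so the $r$-th term is $O(\delta\varepsilon_j)$.

Otherwise $2^j\lambda_r\ge1/\delta$. Then (16), (17) and Lemma 4.1(b) give
$$\tilde\lambda_r\tilde u_r'Y\tilde v_r=\frac{\tilde\lambda_r}{\lambda_r}\,b_r'YP'b_r+O(\delta\varepsilon_j)\ge-\frac{|\tilde\lambda_rb_r'\hat y|\,|b_r'\hat y|}{2^{j+1}\lambda_r}-C\delta\varepsilon_j\ge-C\delta\varepsilon_j .$$
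Thus $\operatorname{tr}(\tilde P'Y)\ge-C\delta\varepsilon_j$. Comparing with (14) proves the lemma. $\square$

**Theorem 4.1.** *If (10) holds, then algorithm (1) achieves an optimal consensus for every problem in dimension $m$.*

*Proof.* Put $\theta=q-1$. For large $l$, consider the finite set of rising stages with $2^{-l-1}<e_j\le2^{-l}$, and take $\delta=2^{-\theta l}$.

The array $(w,P,U,V)$ has $N+2mN+m^2\le10m^3$ entries, all uniformly bounded. The labels and the $\delta$-rank take a bounded number of values. So these stages split into at most $C\delta^{-10m^3}$ classes of mutually $\delta$-similar stages.

Let $\tilde\jmath$ be the last stage of a class. All but at most $2l+1$ members $j$ satisfy $\tilde\jmath-j\ge2l+1$, which implies $2^{-\tilde\jmath}\le\delta^2\varepsilon_j$. For these members, Lemma 4.2 gives $R_j\le C\delta e_j\le Ce_j^q$. For the others, Lemma 4.1 gives $R_j\le C2^{-l}$. Since $10m^3\theta<1$,
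$$\sum_j(R_j)_+\le C+C\sum_je_j^q+C\sum_l(2l+1)\,2^{-l(1-10m^3\theta)}<\infty .$$

By (12), $|\bar x(k_j)|$ converges. The origin was an arbitrary point of $X^*$, so $|\bar x(k_j)-x^*|$ converges for every $x^*\in X^*$. By Theorem 3.1, a cluster point $x^*$ of $\bar x(k_j)$ lies in $X^*$. Therefore $\bar x(k_j)\to x^*$.

For $k_j\le k\le k_{j+1}$, (3) gives $|\bar x(k)-x^*|^2\le|\bar x(k_j)-x^*|^2+Ce_j$, which tends to zero. Since $h(k)\to0$, all estimates converge to $x^*$. $\square$

### 4.2 Optimal Convergence

We can now state the main result, which solves problem (i).

**Theorem 4.2 (Optimal Convergence).** *Let $\gamma_r=1/r$, and fix any network with $n\ge2$ satisfying Assumption 1. For a positive nonincreasing function $\rho$ on $[1,\infty)$, the following are equivalent.*

*(a) Every schedule for which there are constants $\pi_i>0$ with*
$$\frac{N_i(k)}k=\pi_i+O\Big(\rho(k)+\frac1k\Big),\qquad i=1,\dots,n,\tag{18}$$
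*is admissible.*

*(b) For every $q>1$,*
$$\sum_{k\ge2}\frac{(\rho(k)\log k)^q}{k\log k}<\infty .\tag{19}$$

*Proof.* Group the terms with $2^j\le\log k<2^{j+1}$. This shows that (19) holds for a given $q$ exactly when $\sum_j\big(2^j\rho(\exp(2^j))\big)^q<\infty$. We also use $\Gamma(r)=\log r+\text{const}+O(1/r)$.

Assume (b). Then $\rho(k)\to0$, and (18) gives $H_i(k)=t(k)+c_i+O(\rho(k)+1/k)$ for suitable constants $c_i$. For large $k$ we have $k\ge\exp(t(k)/2)$. So (10) holds in every dimension with
$$\varepsilon(t)=\rho(\exp(t/2))+\exp(-t/2),$$
and Theorem 4.1 gives (a).

If (b) fails, apply Theorem 3.2 to the bounded function $\varepsilon(t)=\rho(\exp t)$. Since $\varepsilon(\Gamma(k))\le\rho(k)$, the resulting schedule satisfies (18) with all $\pi_i=1/2$. It is not admissible. $\square$

**Remark 4.1.** The periodicity assumption gives (18) with $\rho(k)=1/k$, so Theorem 4.2 contains Theorem 2.1. If
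$$\rho(k)=\frac1{\log k\,(\log\log k)^b}$$
for large $k$, then (b) holds exactly when $b\ge1$. At $b=1$, every schedule satisfying (18) is admissible although $\sum_k\rho(k)/k=\infty$. If $\rho(k)\log k$ is unbounded, convergence can fail with two agents in $\mathbb R^3$.

With slightly smaller stepsizes, the agents need not control their frequencies at all. The next theorem solves problem (ii).

**Theorem 4.3.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Every schedule with $\liminf_kN_i(k)/k>0$ for all $i$ is admissible.*

*(b) Every schedule in which each agent updates at least once in any three consecutive iterations is admissible.*

*(c) For every $q>1$,*
$$\sum_r\frac{\gamma_r}{\Gamma(r)}\big(r\gamma_r\Gamma(r)\big)^q<\infty .$$

*Proof.* For large $r$, put $\varepsilon(t)=r\gamma_r$ on $(\Gamma(r-1),\Gamma(r)]$, and extend $\varepsilon$ to smaller $t$ as a constant, keeping it nonincreasing. By the integral criterion in Section 2.2, (c) says that $S_q(\varepsilon)<\infty$ for all $q>1$.

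Clearly (a) implies (b), and Theorem 3.2 shows that (b) implies (c).

Assume (c), and let $N_i(k)\ge\pi k$ for all $i$ and all large $k$, with $0<\pi<1$. Since $r\gamma_r$ is eventually nonincreasing,
$$0\le\Gamma(k)-H_i(k)=\sum_{N_i(k)<r\le k}\gamma_r\le\varepsilon(H_i(k))\log(1/\pi).$$
In particular the clock differences are bounded, so $H_i(k)\ge t(k)/2$ for large $k$. Hence $H_i(k)=t(k)+O(\varepsilon(t(k)/2))$, and Theorem 4.1 gives (a). $\square$

**Remark 4.2.** For $\gamma_r=1/(r\log^br)$ with $0\le b\le1$, condition (c) holds exactly when $b>1/2$. On the finer scale
$$\gamma_r=\frac1{r\sqrt{\log r\,(\log\log r)^b}},$$
it holds exactly when $b\ge1$. Both formulas are meant for large $r$. Each agent computes these stepsizes from its own counter and sends no timing information.

## 5 Conclusion

We replaced the periodicity assumption of Lou, Yu and Wang by an exact condition on the rate at which the update frequencies converge. We also found the exact condition on regular stepsizes that removes the need for limiting frequencies. Both conditions are the same for all networks satisfying Assumption 1.

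These results describe how freely private schedules may be chosen. They make no claim about what an observer can infer from the estimates. The best exponent $q$ in (10) for a fixed dimension remains open, as does a characterization of admissibility for an individual schedule.
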